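# Exact Mixing in an Almost Known Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stopping rule that knows the transition matrix of a finite irreducible Markov chain can reach the stationary distribution exactly in expected time $T_{\rm mix}$. We ask what it costs to stay exact for all transition matrices in some neighborhood, however small, of the given one. From every starting state, the optimal expected time goes up by at least the forget time of the chain. From the worst starting state, it is multiplied by exactly $2$ on directed cycles, by $3-o(1)$ on large de Bruijn graphs, and by $\Theta(\log n)$ for the worst $n$-state chains. If the target is instead a fixed distribution, no rule is faster than drawing a state from that distribution and waiting for it.

## 1 Introduction

Suppose we watch an irreducible Markov chain on $n$ states and wish to stop it at a state whose distribution is exactly the stationary distribution $\pi$. The time this takes is understood in two extreme cases.

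When the transition matrix is known, Lovász and Winkler [8] determined the least possible expected time $H(s,\pi)$ from a starting state $s$. Its maximum over $s$ is the mixing time $T_{\rm mix}$.

When only $n$ is known, the task can still be done. Following work of Asmussen, Glynn and Thorisson [2] and of Aldous [1], Lovász and Winkler [7] gave an exact rule that is polynomial in the maximum hitting time. They also proved that every exact rule must visit all the states, so that the cover time, which can be exponentially larger than $T_{\rm mix}$, is a lower bound. Propp and Wilson [12] matched this bound up to a constant factor.

The lower bound of [7] works by making an unvisited state nearly absorbing. It says nothing to an observer who knows each transition probability to ten decimal places. One might expect that as such knowledge improves, the cost of exact mixing comes down to $H(s,\pi)$.

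It never does. Let $V(s)$ be the infimum of the expected times, on a given chain, of rules that are exact for all sufficiently close chains. We prove that
$$V(s)\ \ge\ H(s,\pi)+T_{\rm forget}.$$
Here $T_{\rm forget}$ is the forget time of [9], the least expected time within which some one distribution can be reached from every state. For a vertex-transitive chain the bound equals $2T_{\rm mix}$, and directed cycles attain it.

The loss can be greater. On the de Bruijn graph of words of length $d$, an observer with perfect knowledge takes $d$ steps. With anything less, $(3-o(1))d$ steps are necessary from an average start as the number of states grows, and $V(s)\le 3d$ always. For independent uniform samples from a large set, the answer thus jumps from one step to three. There are also symmetric chains with $T_{\rm mix}\le2$ and $V(s)\ge\frac1{10}\ln n$. This is the worst possible order, since $V(s)=O(T_{\rm mix}\log n)$ for every chain.

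For a target distribution that does not vary with the chain, approximate knowledge is of no use at all. The naive rule, which draws a state from the target and waits for it, is exactly optimal. In particular this settles the fixed-target problem for a wholly unknown chain with labelled states.

The explanation is that only two derivatives matter. An exact rule must respond correctly to perturbations of the chain, and the first- and second-order responses give our lower bounds. Higher-order errors can be removed almost free of charge. Resolving a transition probability to within $a$ takes about $a^{-2}$ observations, whereas an error of size $a^3$ needs attention only with probability about $a^3$.

Several of our tools are borrowed. The derivative identities are those behind the sequential variance bounds of Wolfowitz [15] and Seth [14]. The repairs use Huber's linear Bernoulli factory [5] and the power series method of Nacu and Peres [11]. Göbel et al. [4] correct an approximate sampler by a rare, expensive step, but need exactly computable probabilities. Zhang [16] studies exact sampling from weights known to lie in intervals, in a model where the true weights can be queried. We know of no earlier lower bound for $V(s)$ beyond $H(s,\pi)$.

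## 2 Notation and Preliminaries

Throughout, $M=\{m_{ij}\}$ is an irreducible transition matrix on $n\ge2$ states. Its stationary distribution is the row vector $\pi$, and $\Pi$ is the matrix with all rows equal to $\pi$. The observed chain $X_0,X_1,\dots$ starts at $s$ and has transition matrix $P$. A *stopping rule* is a stopping time $T$ that may use independent random numbers. It may depend on $M$ and $s$, but not on $P$. The symbols $\Pr$ and $\mathbf E$ always refer to the case $P=M$.

A statement holds *near $M$* if, for some $\varepsilon>0$, it holds for all transition matrices with $\max|p_{ij}-m_{ij}|<\varepsilon$. Near $M$ the chain is irreducible. By the tree formula [7, Lemma 1], its stationary distribution $\pi(P)$ is a rational function of $P$ whose denominator does not vanish at $M$.

**Definition.** A rule is *locally exact* if, near $M$, it stops with probability 1 and $X_T$ has distribution $\pi(P)$. We let $V(s)$ be the infimum of $\mathbf ET$ over locally exact rules.

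Let $H(i,j)$ be the mean hitting time of $j$ from $i$ under $M$, with $H(i,i)=0$. Put $h=\max H(i,j)$ and $H(\pi,j)=\sum_i\pi_iH(i,j)$. Since the mean return time to $k$ is $1/\pi_k$,
$$H(i,k)-\sum_jm_{ij}H(j,k)=1-\mathbf 1\{i=k\}/\pi_k. \tag{1}$$
The matrix $Z=(I-M+\Pi)^{-1}-\Pi$ has zero row sums and satisfies $\pi Z=0$ and $Z(I-M)=(I-M)Z=I-\Pi$. Its entries are $Z_{ij}=\pi_j(H(\pi,j)-H(i,j))$; see [3]. If $D$ has zero row sums, the derivative of $\pi(P)$ at $M$ in the direction $D$ is $\pi DZ$ [13], as one sees by differentiating $\pi(P)(I-P)=0$. Explicitly,
$$(\pi DZ)_x=-\pi_x\sum_{i,j}\pi_iD_{ij}H(j,x). \tag{2}$$

Write $H(s,\mu)$ for the least expected time in which a rule designed for $M$ alone reaches a distribution $\mu$. Thus $T_{\rm mix}=\max_sH(s,\pi)$ and $T_{\rm forget}=\min_\mu\max_sH(s,\mu)$. We use two formulas of Lovász and Winkler [8, 9]:
$$H(s,\pi)=\max_k\big(H(s,k)-H(\pi,k)\big)=\max_k\,(-Z_{sk}/\pi_k), \tag{3}$$
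$$T_{\rm forget}=\sum_x\pi_x\max_j\big(H(j,x)-H(\pi,x)\big). \tag{4}$$
The second is their theorem that the forget time equals the stationary average of (3) for the reversed chain.

A *tilt* is a function $f$ on transitions with $\sum_jm_{ij}f(i,j)=0$ for every $i$. We write $\partial_f$ for the derivative at $M$ in the direction $D_{ij}=m_{ij}f(i,j)$. With $f_t=f(X_{t-1},X_t)$, and $g$ a second tilt, put
$$S_f=\sum_{t=1}^Tf_t,\qquad S_{f,g}=\sum_{\substack{1\le t,u\le T\\ t\ne u}}f_tg_u .$$
We may split a transition into several parallel ones and let a tilt distinguish them, even though the rule cannot. The next proof is unaffected by this.

**Lemma 1** *Let $\mu(P)$ be a probability distribution depending smoothly on $P$. Suppose that $\mathbf ET<\infty$, and that $T$ stops with distribution $\mu(P)$ for all $P$ near $M$ having the same zero entries as $M$. Then for all tilts $f,g$ and states $x$,*
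$$\mathbf E[S_f;\,X_T=x]=\partial_f\mu_x,\qquad \mathbf E[S_{f,g};\,X_T=x]=\partial_f\partial_g\mu_x. \tag{5}$$

**Proof.** We may assume $|f|\le1$. Let $L(\varepsilon)=\prod_{t\le T}(1+\varepsilon f_t)$. Summing over the stopped paths shows that for small $|\varepsilon|$, the value of $\mu_x$ at the matrix $\{m_{ij}(1+\varepsilon f(i,j))\}$ is $\mathbf E[L(\varepsilon);X_T=x]$. For $|\varepsilon|\le\frac12$,
$$L(\varepsilon)\ge1+\ln L(\varepsilon)\ge1+\varepsilon S_f-\varepsilon^2T .$$
Take expectations on $\{X_T=x\}$ and let $\varepsilon\to0$ from both sides. This gives the first identity.

By the same inequality, $(L(\varepsilon)+L(-\varepsilon)-2)/\varepsilon^2\ge-2T$. The left side tends to $S_{f,f}$, so Fatou's lemma gives
$$\mathbf E[S_{f,f};X_T=x]\le\partial_f^2\mu_x.$$
The right sides sum to zero over $x$. So do the left sides, because $S_{f,f}=S_f^2-\sum_{t\le T}f_t^2$ and the $f_t$ are bounded martingale differences with $\mathbf ET<\infty$. Hence equality holds for every $x$, and polarization finishes the proof. $\square$

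## 3 Conditional Exit Frequencies

The theory of [8] rests on counting the expected exits from each state. Lemma 1 lets us do the same bookkeeping *conditionally on the final state*.

Let $N_{ij}$ be the number of transitions from $i$ to $j$ up to time $T$, and let $N_i=\sum_jN_{ij}$. Fix a possible final state $x$, and put $y_{ij}=\mathbf E[N_{ij}\mid X_T=x]$ and $y_i=\sum_jy_{ij}$. Then $\sum_iy_i=\mathbf E[T\mid X_T=x]$. For any function $\varphi$ on states, telescoping along the path gives
$$\varphi_s-\varphi_x=\sum_{i,j}y_{ij}(\varphi_i-\varphi_j). \tag{6}$$
We shall use the tilt $f(i',j')=\mathbf 1\{i'=i\}(\mathbf 1\{j'=j\}-m_{ij})$, for which $S_f=N_{ij}-m_{ij}N_i$.

**Theorem 1** *Let $\mu$ be a fixed distribution. If $T$ stops with distribution $\mu$ for all $P$ near $M$ having the same zero entries as $M$, then*
$$\mathbf ET\ge\sum_x\mu_xH(s,x).$$
*The naive rule attains this bound and works for every irreducible chain.*

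**Proof.** Assume $\mathbf ET<\infty$ and fix $x$ with $\mu_x>0$. Since $\mu$ is constant, Lemma 1 gives $y_{ij}=m_{ij}y_i$. Take $\varphi=H(\cdot,x)$ in (6) and use (1):
$$H(s,x)=\sum_iy_i-y_x/\pi_x\le\mathbf E[T\mid X_T=x].$$
Now average over $x$. $\square$

The stationary distribution escapes this fate because it moves with the chain.

**Theorem 2** *For every irreducible $M$ and every state $s$,* $\;V(s)\ge H(s,\pi)+T_{\rm forget}$.

**Proof.** Let $T$ be locally exact with $\mathbf ET<\infty$. Fix $x$, and put $\psi=H(\cdot,x)$ and $b_i=y_i/\pi_i+(M\psi)_i$. Lemma 1 and (2) give
$$y_{ij}=m_{ij}y_i-\pi_im_{ij}\big(\psi_j-(M\psi)_i\big)=\pi_im_{ij}(b_i-\psi_j). \tag{7}$$

We claim that $b_i\ge\psi_j$ for all $i$ and $j$, even when $m_{ij}=0$. Form $P$ by multiplying row $i$ of $M$ by $1-\varepsilon$ and adding $\varepsilon$ in position $j$. Each path keeps at least a fraction $(1-\varepsilon)^{N_i}\ge1-\varepsilon N_i$ of its probability, so $\pi_x(P)\ge\pi_x(1-\varepsilon y_i)$. Letting $\varepsilon\downarrow0$ and using (2), we get $\pi_i(\psi_j-(M\psi)_i)\le y_i$, as claimed.

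Next take $\varphi=H(\cdot,k)$ in (6). By (7), the stationarity of $\pi$, and (1),
$$\begin{aligned}H(s,k)-H(x,k)&=\sum_i\pi_ib_i(\varphi-M\varphi)_i+\sum_i\pi_i\varphi_i(\psi-M\psi)_i\\&=\sum_i\pi_ib_i-b_k+H(\pi,k)-H(x,k).\end{aligned}$$
Also $\sum_i\pi_ib_i=\mathbf E[T\mid X_T=x]+H(\pi,x)$. Since $b_k\ge\psi_j$, it follows that
$$\mathbf E[T\mid X_T=x]\ \ge\ \big(H(s,k)-H(\pi,k)\big)+\big(H(j,x)-H(\pi,x)\big)$$
for all $j$ and $k$. Maximize over both, average over $x$, and apply (3) and (4). $\square$

If the automorphisms of the chain act transitively, then every maximum in (3) and (4) equals $T_{\rm mix}$. Hence $V(s)\ge2T_{\rm mix}$ for such chains.

## 4 Repairing a Stopping Rule

We now show that a rule which is correct to second order can be made exact. We need the following theorem of Huber [5, Theorem 1]. Given $C>1$, $\eta\in(0,1)$, and a coin of unknown bias $p\le(1-\eta)/C$, one can simulate a coin of bias $Cp$ with at most $9.5\,C/\eta$ expected tosses. For $C\le1$, one toss suffices.

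**Lemma 2** *Let $p_0\in[0,1]$ and $0<a\le\frac14$ be known. From a coin of unknown bias $p$, with $|p-p_0|\le a$, one can generate a random sign of mean $(p-p_0)/(2a)$ using $O(a^{-2})$ expected tosses. If $p_0\in\{0,1\}$, then $O(a^{-1})$ tosses suffice.*

**Proof.** Put $w=p_0/2+a$, so that $p/2\le w-a/2$. Halve the bias, multiply it by $1/w$, and exchange heads and tails. This costs at most $19/a$ expected tosses and gives bias $(2a-p+p_0)/(2w)$.

Now multiply by $w/(2a)$. The new bias is $\frac12-(p-p_0)/(4a)\le\frac34$, so this takes $O(1+w/a)$ of the intermediate tosses. Report $+1$ on tails and $-1$ on heads. If $p_0=0$ then $w=a$, which gives the better bound. The case $p_0=1$ is symmetric. $\square$

The *error* of a rule is the vector $e(P)$ obtained by subtracting its stopping distribution from $\pi(P)$. Call the rule *analytic* if, near $M$, it stops with probability 1 and its error is a convergent power series in the variables $z_{ij}=p_{ij}-m_{ij}$, $i\ne j$. Every bounded rule is analytic.

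**Lemma 3** *Let $T_1,T_2,\dots$ be analytic rules, and suppose that the coefficients of degree at most 2 in their errors $e_k$ tend to zero. Then $V(s)\le\liminf\mathbf ET_k$. If all entries of $M$ are 0 or 1, it suffices that the coefficients of degree at most 1 tend to zero.*

**Proof.** Fix $0<\delta<1$. With probability $1-\delta$ we use $T_k$. To be exact, we must then use the remaining probability to contribute the measure
$$\delta\pi+\delta(\pi(P)-\pi)+(1-\delta)e_k(P). \tag{8}$$
Expand the last two summands into terms $cz^\alpha$, where $\alpha$ is a multi-index and $c$ is a nonzero vector with sum zero. Put $\|c\|=\max_x|c_x|/\pi_x$. Each term will be assigned a *scale* $a$, and its *weight* is then $w=\|c\|(2a)^{|\alpha|}$. With probability $w$ we execute the term as follows.

1. Using Lemma 2, form a product $\xi$ of $|\alpha|$ independent signs, with mean $z^\alpha/(2a)^{|\alpha|}$. A coin of bias $p_{ij}$ is tossed by waiting for state $i$ and watching the next step.
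2. Draw a state from the probability distribution $\pi+\xi c/\|c\|$, wait for that state, and stop.

This contributes $w\pi+cz^\alpha$. Suppose the weights total at most $\delta$, and spend any leftover probability on drawing a state from $\pi$ and waiting for it. Then the total contribution is (8), so the combined rule is locally exact.

It remains to choose the scales. Take $a_1$, depending only on $M$, so that the terms of $\pi(P)-\pi$ satisfy $\sum|\alpha|w\le\frac13$ at scale $a_1$. Use this scale for $\delta(\pi(P)-\pi)$, which has no constant term. Use it also for the terms of $(1-\delta)e_k$ of degree at most 2, whose total weight is at most $\delta/3$ once $k$ is large. The remaining terms get scale $a_2$. For fixed $k$ they satisfy $\sum|\alpha|w=O(a_2^3)$, which is below $\delta/3$ when $a_2$ is small.

A toss costs at most $h+1$ expected steps, and the final wait at most $h$. The combined rule therefore has mean at most
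$$\mathbf ET_k+O(\delta ha_1^{-2})+O_k(a_2^3\cdot a_2^{-2}).$$
Let $a_2\to0$, then $k\to\infty$, then $\delta\to0$.

If $M$ has entries 0 and 1, give the terms of degree 2 the scale $a_2$ as well. The last summand becomes $O_k(a_2^2\cdot a_2^{-1})$, which still tends to zero. $\square$

For positive matrices, Lemmas 1 and 3 reduce local exactness to finitely many linear conditions.

**Theorem 3** *If all entries of $M$ are positive, then $V(s)$ is the infimum of $\mathbf ET$ over rules of finite mean that stop with distribution $\pi$ under $M$ and satisfy (5) with $\mu(P)=\pi(P)$.*

**Proof.** A locally exact rule of finite mean meets these conditions by Lemma 1. Conversely, let $T$ meet them, and put $T_k=\min(T,k)$. The first two derivatives of the stopping distribution of $T_k$ are the left sides of (5), with $T_k$ in place of $T$.

As $k\to\infty$, the truncated sums $S_f$ converge in $L^2$. Hence $S_{f,g}=S_fS_g-\sum f_tg_t$ converges in $L^1$. So the error of $T_k$ at $M$ tends to zero, together with its first and second derivatives along tilts. Since $M$ is positive, every direction comes from a tilt, and Lemma 3 applies. $\square$

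As an example, let $M$ be the deterministic walk around a directed $n$-cycle. By (3), $T_{\rm mix}=(n-1)/2$. Run for the sum of two independent times, each uniform on $\{0,\dots,n-1\}$. The matrix $A(P)=\frac1n\sum_{k<n}P^k$ equals $\Pi$ at $M$. Writing $\mathbf e_s$ for the point mass at $s$, the error is
$$(\pi(P)-\mathbf e_s)A(P)^2=(\pi(P)-\mathbf e_s)(A(P)-\Pi)^2, \tag{9}$$
because $\Pi$ annihilates row vectors of sum zero. This has no terms of degree below 2. Lemma 3, applied to a constant sequence, and Theorem 2 now give
$$V(s)=n-1=2T_{\rm mix}.$$
Thus Theorem 2 is sharp for every $n$.

## 5 De Bruijn Graphs

Theorem 2 used only first derivatives. We next show that second derivatives can cost one more mixing time.

The states are the $n=q^d$ words of length $d\ge1$ over $q\ge2$ letters. A step deletes the first letter and appends a uniform random letter, so $d=1$ is an independent process. Here $\pi$ is uniform and $M^d=\Pi$, whence $Z=\sum_{k<d}(M^k-\Pi)$. From any $s$, some word is unreachable in fewer than $d$ steps. By (3), $H(s,\pi)=d$ for every $s$.

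**Theorem 4** *For this chain $V(s)\le3d$ for every $s$, and*
$$\frac1n\sum_sV(s)\ \ge\ 3d-240\log_qd-O(q^{-1/16}),$$
*with an absolute implied constant. Hence $\max_sV(s)/T_{\rm mix}\to3$ whenever $n\to\infty$.*

**Proof.** As in (9), the rule $T\equiv3d$ has error $(\pi(P)-\mathbf e_s)(P^d-\Pi)^3$. This has no terms of degree below 3, so Lemma 3 gives the upper bound.

For the lower bound, take for each $s$ any locally exact rule of mean at most $4d$. Choose $s$ uniformly, and let $T$ be the resulting stopping time. Then $X_t=(Y_{t-d+1},\dots,Y_t)$, where the letters $Y_{1-d},Y_{2-d},\dots$ are independent and uniform. We claim that for $1\le\ell\le d$,
$$\Pr(T=t)=O(d^3q^{-\ell/8})\qquad\text{for }0\le t\le3(d-\ell)+2. \tag{10}$$

First let $t\ge2$, and write $t=a+b+c+2$ with $0\le a,b,c\le d-\ell$. Let $W_i=(Y_{i-\ell+1},\dots,Y_i)$. For a word $y$ of length $\ell$, put
$$\xi_i(y)=\mathbf 1\{W_i=y\}-\Pr(W_i=y\mid X_{i-1}).$$
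The vector $\xi_i$ has Euclidean norm at most 1. Define
$$\phi(i,j,u)=\mathbf 1\{W_{i-1-a}=W_0\}\;\xi_i(W_{j-1-b})\;\xi_j(W_{u-c}),\qquad \Phi_u=\sum_{\substack{1\le i,j\le u\\ i\ne j}}\phi(i,j,u).$$
Each term looks for three coincidences between words. A rule that stops at time $t$ gets all three automatically, and we shall show that an exact rule cannot afford this.

*The mean of $\Phi_T$ is prescribed.* For fixed $s$, the formulas
$$f^y_i=\mathbf 1\{W_{i-1-a}=W_0\}\,\xi_i(y),\qquad g^{y,y'}_j=\mathbf 1\{W_{j-1-b}=y\}\,\xi_j(y')$$
define tilts. We have $\Phi_T=\sum_yS_{f^y,\,g^{y,y'}}$, where $y'=W_{T-c}$ is a function of $X_T$. By Lemma 1, $\mathbf E\Phi_T$ is therefore determined by the second derivatives of the stopping distribution. The rule $T\equiv3d$ has the same second derivatives, so
$$\mathbf E\Phi_T=\mathbf E\Phi_{3d}. \tag{11}$$

*Short runs.* For $(i,j,u)=(a+1,\,a+b+2,\,t)$, each of the three comparisons is between a position and itself. Thus $\phi=(1-1/q)^2\ge\frac14$.

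For every other triple, some comparison is between different positions $i'\ne i''$. Even if the two words overlap, $\Pr(W_{i'}=W_{i''})=q^{-\ell}$. Moreover,
$$|\xi_{i'}(W_{i''})|\le\mathbf 1\{W_{i'}=W_{i''}\}+q^{-1}\mathbf 1\{\text{their first }\ell-1\text{ letters agree}\}.$$
All three factors of $\phi$ are bounded by 1 in absolute value, so $\mathbf E|\phi|\le2q^{-\ell}$ for these triples. Since $t<3d$, we get for any integer $r\ge3d$
$$\mathbf E[\Phi_T;T\le r]\ge\tfrac14\Pr(T=t)-2r^3q^{-\ell},\qquad|\mathbf E\Phi_{3d}|\le2r^3q^{-\ell}. \tag{12}$$

*Long runs.* Let $N$ count the times $1\le i\le T$, other than $a+1$, with $W_{i-1-a}=W_0$. Each $i\le d$ is counted with probability at most $q^{-\ell}$. For $i>d$, the word $W_{i-1-a}$ involves only letters of index at least $i-d$. It is thus independent of the pair consisting of $W_0$ and the event $\{T\ge i-d\}$. Consequently
$$\mathbf EN\le q^{-\ell}\Big(d+\sum_{i>d}\Pr(T\ge i-d)\Big)\le5dq^{-\ell}.$$

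Let $v$ be the vector with entries $\sum_{i\le T,\,i\ne a+1}f_i^y$, and $w$ the vector with entries $\sum_{j\le T}g_j^{y,y'}$. Both are stopped martingales, so in Euclidean norm $\mathbf E\|v\|^2\le\mathbf EN$ and $\mathbf E\|w\|^2\le\mathbf ET\le4d$. Apply the Cauchy–Schwarz inequality to the sum over $y$, and bound the omitted diagonal $i=j$ separately. This gives
$$|\Phi_T|\le(1+\|v\|)\|w\|+1+N.$$
Since $\Pr(T>r)\le4d/r$, another application of Cauchy–Schwarz yields
$$\mathbf E[|\Phi_T|;T>r]\le8dr^{-1/2}+10dq^{-\ell/2}. \tag{13}$$
Taking $r=3d\lceil q^{\ell/4}\rceil$ in (11)–(13) proves (10) for $t\ge2$.

*The remaining times.* We have $\Pr(T=0)\le\Pr(X_T=X_0)=1/n$. If $d\ge2$, then $\Pr(T=1)\le q/n\le q^{-d/2}$, since $X_0$ has only $q$ successors. If $d=1$, equation (7) gives $y_{sx}\le(y_s+1)/n$. Averaging over $x$ and $s$, we get $\Pr(T=1)\le(\mathbf ET+1)/n\le5/q$. This completes the proof of (10).

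Summing (10) over $t$ gives
$$\mathbf ET\ge3(d-\ell+1)-O(d^5q^{-\ell/8}).$$
Take $\ell=1+\lfloor80\log_qd\rfloor$, so that $d^5q^{-\ell/8}\le q^{-\ell/16}\le q^{-1/16}$. If this $\ell$ exceeds $d$, the asserted bound is trivial. $\square$

## 6 The Worst Case

No constant factor suffices in general. Consider the symmetric chain on $\mathbb Z_n$ which at each step *jumps* to a uniform random state with probability $\frac12$, and moves by $+1$ or $-1$ with probability $\frac14$ each.

With perfect knowledge, one need only wait for a jump. But if jumps land at $j$ slightly too often, the stationary probability of $j+k$ rises by an amount exponentially small in $k$. A locally exact rule must reproduce all these small effects, and each costs a constant amount of time.

**Theorem 5** *For this chain $T_{\rm mix}\le2$, while $V(s)\ge\frac1{10}\ln n$ for all $s$ once $n$ is sufficiently large.*

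**Proof.** Let $B$ be the matrix of simple random walk on the cycle. Then $Z=\sum_{t\ge0}2^{-t}(B^t-\Pi)\ge-2\Pi$, and (3) gives $T_{\rm mix}\le2$. Put $\lambda=2-\sqrt3$, so that $\lambda+\lambda^{-1}=4$. For simple random walk on the integers and $k\ge 0$, the sum $\sum_t2^{-t}B^t(0,k)$ equals $2\lambda^k/\sqrt3$. On the cycle it can only be larger, so
$$Z_{0k}\ge2\lambda^k/\sqrt3-2/n.$$

Let $T$ be locally exact. We may assume $\mathbf ET\le\ln n$. Regard jumps and moves as distinct parallel transitions. Let $f^j$ be the tilt that vanishes on moves and equals $\mathbf 1\{i=j\}-1/n$ on a jump to $i$, and write $S_j=S_{f^j}$. By Lemma 1 and the formula $\pi DZ$, we have $\mathbf E[S_j;X_T=x]=Z_{jx}/(2n)$. Putting $j=x-k$ and summing over $x$ gives
$$\mathbf ES_{X_T-k}=Z_{0k}/2\ge\lambda^k/\sqrt3-1/n. \tag{14}$$

Let $\Delta_t$ be the net displacement since the last jump, counted as an integer, with $\Delta_t=-\infty$ before the first jump. Fix $0\le k\le\frac1{10}\ln n$ and $r=\lceil n^{2/5}\rceil$.

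Now $S_{X_T-k}$ is at most the number of jumps that landed at $X_T-k$. On $\{T\le r\}$, the last jump is one of these exactly when $\Delta_T=k$. An earlier one requires times $i<u\le r$ with $X_u=X_i+k$ and a jump in $(i,u]$. For each pair $i,u$ this has probability at most $1/n$.

On $\{T>r\}$ we use Cauchy–Schwarz and the martingale bound $\mathbf E\sum_jS_j^2\le\mathbf ET$. Altogether,
$$\mathbf ES_{X_T-k}\le\Pr(\Delta_T=k)+r^2/n+\mathbf ET/\sqrt r .$$
The last two terms are $O(n^{-1/5}\ln n)$, whereas $\lambda^k\ge n^{-0.14}$. Comparing with (14), we find $\Pr(\Delta_T=k)\ge\lambda^k/2$ for large $n$.

Finally, let $U_t=\lambda^{-\Delta_t}$, which is zero before the first jump. Given the past, $U_{t+1}$ has mean $\frac12+\frac14(\lambda+\lambda^{-1})U_t=U_t+\frac12$. By optional stopping at bounded times and Fatou's lemma,
$$\tfrac12\mathbf ET\ \ge\ \mathbf EU_T\ \ge\sum_{0\le k\le(\ln n)/10}\lambda^{-k}\Pr(\Delta_T=k)\ \ge\ \tfrac1{20}\ln n.\qquad\square$$

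For the matching upper bound we need to subtract one distribution from another, in the manner of [11].

**Lemma 4** *Suppose we can draw independent samples from unknown distributions $\alpha,\beta$ on $n$ points, and that $c\beta\le\alpha/2$ for a known $c\ge0$. Then we can sample from $(\alpha-c\beta)/(1-c)$ with $O(n)$ expected draws.*

**Proof.** Draw $y$ from $\alpha$, and reject it with probability $\rho=c\beta_y/\alpha_y\le\frac12$. Repeat until some $y$ is accepted.

To obtain the $\rho$-coin, first repeat the following until it returns a value. Toss a fair coin. On heads, draw from $\alpha$, and return 0 if the draw is $y$. On tails, draw from $\beta$, and if the draw is $y$ return 1 with probability $c$. This takes at most $2/\alpha_y$ expected draws and gives a coin of bias $u=\rho/(1+\rho)\le\frac13$.

Huber's theorem doubles this bias with $O(1)$ expected tosses. Since $\rho=\sum_{k\ge1}2^{-k}(2u)^k$, we choose $k$ with probability $2^{-k}$ and ask for $k$ heads in a row. A round thus costs $\sum_y\alpha_y\,O(1/\alpha_y)=O(n)$ draws, and at most two rounds are expected. $\square$

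**Theorem 6** *There is an absolute constant $C$ such that $V(s)\le C\,T_{\rm mix}\ln n$ for every irreducible chain on $n\ge2$ states and every $s$.*

**Proof.** Put $\tau=T_{\rm mix}$. Some state has stationary probability at most $\frac12$, so $\tau\ge\frac12$. By (3), the matrix $F=\Pi+Z/\tau$ is stochastic, and $\pi F=\pi$. In particular
$$H(j,i)=\tau(F_{ii}-F_{ji})/\pi_i\le\tau/\pi_i. \tag{15}$$

We use two auxiliary rules, both of kinds found in [8]. The first, begun at $j$, stops at each visit to $i$ with probability $\pi_i/(\pi_i+\tau F_{ji})$. Under $M$ its expected number of visits to $i$ is $\pi_i+\tau F_{ji}$. Indeed, these numbers solve the nonsingular linear system for expected visits, because $\tau F(I-M)=I-\Pi$. The rule therefore stops with distribution $\pi$ after $\tau$ expected steps. Under $P$ it defines a transition matrix $R$ which is analytic in $P$ and equals $\Pi$ at $M$.

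The second runs for the sum of two independent times, each uniform on $\{0,\dots,t-1\}$, where $t=\lceil8\tau\rceil$. Its matrix $K=A^2$, with $A=\frac1t\sum_{k<t}P^k$, preserves $\pi(P)$. At $M$ we have $A=\Pi+\frac\tau t(F-M^tF)$. Let $G$ be the entrywise minimum of $\Pi$ and $\frac\tau tM^tF$. Then $A\ge\Pi-G\ge0$, and hence
$$K\ge\Pi-\Pi G-G\Pi\ge(1-2\tau/t)\Pi\ge\tfrac34\Pi.$$
So $K\ge\frac23\Pi$ near $M$, and we may write $K=\frac13\Pi+\frac23Q$ with $Q$ stochastic.

Lemma 4 lets us sample from row $i$ of $Q$, each draw from row $i$ of $K$ being made after waiting for $i$. By (15), the cost under $M$ is $O(n\tau/\pi_i)$, wherever the chain currently is. This is $O(n^2\tau)$ when $i$ has distribution $\pi$. Iterating $\pi(P)=\pi(P)K$ gives the familiar mixture (compare [6, 10])
$$\pi(P)=\sum_{k\ge0}\tfrac13\big(\tfrac23\big)^k\pi Q^k .$$
Since $\pi Q=\pi$ at $M$, we can thus sample from $\pi(P)$ at cost $O(n^2\tau)$.

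Now put $L=\lceil12\ln n\rceil$, $\delta=4(2/3)^L\le4n^{-4}$, $\kappa=(1-\delta)/4$ and $\sigma=\pi R^3$. Our rule has two branches.

1. With probability $1-\delta$, apply the first auxiliary rule three times and the second $L$ times.
2. With probability $\delta$, sample a state from $\nu=\pi(P)+\kappa(\pi(P)-\sigma)Q^L$ and wait for it.

To sample from $\nu$, use Lemma 4 with
$$\alpha=\frac{\pi(P)+\kappa\,\pi(P)Q^L}{1+\kappa},\qquad\beta=\sigma Q^L,\qquad c=\frac\kappa{1+\kappa}\le\frac15 .$$
At $M$ we have $\alpha=\beta=\pi$, so the hypothesis of that lemma holds near $M$. A sample from $\sigma$ is obtained by waiting for a state drawn from $\pi$ and applying the first rule three times. By (15) this costs at most $(n+3)\tau$. A draw from $\alpha$ or $\beta$ therefore costs $O(Ln^2\tau)$, and the whole rule has mean at most
$$3\tau+2tL+\delta\,O(Ln^3\tau)=O(\tau\ln n).$$

On row vectors of sum zero, $K$ acts as $\frac23Q$. Hence $(1-\delta)\sigma K^L+\delta\nu=\pi(P)$, and the error of our rule is
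$$(1-\delta)(\pi-\mathbf e_s)R^3K^L=(1-\delta)(\pi-\mathbf e_s)(R-\Pi)^3K^L .$$
This is analytic and has no terms of degree below 3. Lemma 3 completes the proof. $\square$

**Remark.** Replacing $M$ by $(1-\theta)I+\theta M$, with $0<\theta\le1$, multiplies $T_{\rm mix}$ by $1/\theta$. It multiplies $V(s)$ by at least $1/\theta$, since an observer can insert the idle steps artificially. So the logarithm in Theorem 5 persists as a factor for arbitrarily large mixing times.

The lower bounds in Theorems 1, 4 and 5 hold even if the zero entries of $M$ are known exactly, whereas Theorem 2 allows them to be perturbed. In the upper bounds, the neighborhood depends on the chain and on the rule, and we have not estimated its size.
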